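# Ramping Up on an Unknown Network: The Optimal Number of Stages in a Phased Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phased release exposes a growing share of users to a new feature while keeping the harm within a budget. When users affect one another, a feature can look harmless at one release percentage and be disastrous at the next. We determine how many stages a safe release needs in this situation. Each of $N$ users responds arbitrarily to the treatments of at most $d$ users, and the network is unknown. For a loss budget $|B|$ above the level of the sampling noise, the optimal number of stages has order $\min\{d,\sqrt{d\log(N/|B|)}\}$. An explicit schedule, uniform in $\arcsin\sqrt p$ after a slow start, attains this order with a stopping rule that uses only stage averages. The matching lower bound covers all adaptive and randomized designs, including those that use individual outcomes. If earlier gains may pay for later losses, randomizing the schedule can help. When $d$ and $N/|B|$ are powers of $N$, the optimal order then becomes $\sqrt{d/\log N}\,\min\{\sqrt{\log(1/\delta)},\log N\}$, where $\delta$ is the tolerated risk of ruin.

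## 1 Introduction

In a phased release, a firm shows a new feature to a small random share of its users and raises that share in stages. A harmful feature can then be withdrawn early, but every stage delays a good one. Li, Mao and Bojinov [1] made this trade-off precise. They ask for the fastest ramp whose unobserved cumulative treatment effect stays within a budget with probability $1-\delta$. Their Bayesian algorithm meets the constraint under a Gaussian model. It comes with no bound on speed, and it assumes that users do not interfere with one another.

That assumption excludes a main reason to ramp slowly, which is that some harm appears only at scale. Suppose each user has 400 connections and abandons the product once more than 140 of them are treated. By Hoeffding's inequality, the expected share lost is at most $e^{-18}$ at a 20% release and at least $1-e^{-18}$ at a 50% release. An algorithm that treats the first result as a forecast of the second loses almost every user.

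This paper finds the number of stages needed to guard against all such effects. We assume bounded outcomes and a bound $d$ on the degree of the unknown network. We impose no exposure model, monotonicity or bound on the order of interactions. If losses are limited to $\varepsilon N$, the answer is

$$\Theta\Big(\min\big\{d,\sqrt{d\log(1/\varepsilon)}\big\}\Big).$$

We prove this for a budget on accumulated losses. For the net budget of [1], where gains offset losses, the same order is optimal among fixed schedules. We show that randomized schedules can be faster, and we find their exact order when $d$ and $1/\varepsilon$ are powers of $N$.

The main difficulty is the lower bound. Thresholds like the one above force only about $\sqrt{d/\log N}$ stages, because a large experiment detects a threshold well before reaching it. One can cancel these early signs at prescribed percentages, but a randomized design does not use prescribed percentages. We instead hide them in the random fluctuations of a harmless feature, wherever the design chooses to look.

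### 1.1 Literature review

Quantitative ramp-up rules were proposed in [1, 2, 3]. Conservative bandits [4] and survival bandits [5] impose related constraints on cumulative reward, and the idea of spending accumulated gains on exploration is standard there. Batched bandits [6] study how few stages suffice for learning. None of these models has interference. Safe Bayesian optimization [7] also enlarges a safe region by extrapolation, under an assumed kernel model.

The closest work on interference is by Cortez, Eichhorn and Yu [8]. They observed that the mean outcome in a rollout is a polynomial in the release percentage, and they estimate the total treatment effect by Lagrange interpolation. We use both ideas. Their estimator needs as many stages as the order of interactions, which is $d$ in general, and their variance bound is exponential in that order. They do not constrain harm. Rollouts have also been used to detect and model interference [9, 10]. Recent work treats minimax estimation in network experiments [11] and guardrail constraints on an observed graph [12]. We know of no earlier bound on the number of stages of a safe release under interference.

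The scale $\sqrt{d\log(1/\varepsilon)}$ is familiar from polynomial approximation [13, 14]. Our proofs use the Chebyshev–Markov–Stieltjes construction [15] and the spectrum of the Bernstein–Durrmeyer operator [16]. A bound similar to Lemma B.1, with an extra factor polynomial in $d$, appears in [17].

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|P\|=\max_{[0,1]}|P|$. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript $\eta$ allows dependence on a parameter $\eta$.

## 2 Risk-of-ruin constraints under interference

There are $N$ users at each stage $t=0,1,2,\dots$. They may be the same users throughout or a new cohort each time. User $i$ has a potential outcome $Y_{i,t}(w)\in[0,1]$ for each current assignment $w\in\{0,1\}^N$.

Let $u_1,\dots,u_N$ be independent uniform hash values in $(0,1)$, independent of the potential outcomes. A release percentage $p\in[0,1]$ gives the assignment $W(p)=(\mathbf 1\{u_i\le p\})_{i\in[N]}$ and the average outcome $\bar Y_t(p)=N^{-1}\sum_iY_{i,t}(W(p))$.

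**Definition 2.1 (Environment).** An environment of degree $d$ is a law for the potential outcomes with the following properties.

1. $Y_{i,t}(w)$ depends only on the coordinates of $w$ in a set $S_{i,t}$ of size at most $d$.
2. For each $t$, the pairs $(S_{i,t},Y_{i,t})$ are independent across $i$, and $\sum_i\mathbb P(j\in S_{i,t})\le d$ for every $j$.
3. The mean $\mu(p)=\mathbb E\bar Y_t(p)$ does not depend on $t$.

The *effect curve* is $H(p)=\mu(p)-\mu(0)$. The environment is *harmless* if $H\ge0$ on $[0,1]$.

This includes every fixed network with in- and out-degrees at most $d$, with arbitrary fixed response functions. Independent, identically distributed users without interference have $d=1$.

A *design* observes a baseline stage with $p_0=0$. It then chooses each $p_t$ using the hash values, all earlier individual outcomes and a private random seed. It knows $d$ but not the sets $S_{i,t}$. It may lower the percentage, and it stops by setting $p_t=0$ from then on.

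**Definition 2.2 (Experiment cost).** The cost of stage $t$ is $r_t=N(\bar Y_t(p_t)-\bar Y_t(0))$. The cumulative costs are

$$R_t^{\rm net}=\sum_{s\le t}r_s,\qquad R_t^{\rm gross}=\sum_{s\le t}\min\{r_s,0\}.$$

Negative values represent harm. Without interference, $R^{\rm net}_t$ is the cost in [1]. The gross cost does not let gains in one stage pay for losses in another.

**Definition 2.3 (RRC design and number of stages).** Fix $B<0$, $\delta>0$ and one of the two costs. A design is *risk-of-ruin-constrained* (RRC) if $\mathbb P(R_\tau\le B)\le\delta$ in every environment and at every bounded stopping time $\tau$.

Let $T_{\rm gross}$, respectively $T_{\rm net}$, be the least $T$ for which some RRC design reaches $p_t=1$ within $T$ stages with probability at least $1-\delta$ in every harmless environment.

Clearly $T_{\rm net}\le T_{\rm gross}$. Throughout we fix $\eta\in(0,1/2)$, put $\varepsilon=|B|/N$, and assume

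$$\delta\le\tfrac1{10},\qquad M_\eta\,d^2N^{1/2+\eta}\sqrt{\log(1/\delta)}\le|B|\le c_0N. \tag{1}$$

Here $c_0$ is a small absolute constant and $M_\eta$ is sufficiently large. In particular, $d\le N^{1/4}$ and $N$ is large in terms of $\eta$.

The exponent $1/2$ in (1) cannot be lowered. If there is no interference and all potential outcomes are independent fair coins, a stage at $p=1$ has a loss of order $\sqrt N$ with probability close to $1/2$.

## 3 The ramp schedule and its optimality

### 3.1 The number of stages

**Theorem 3.1.** *Let $D=\min\{d,\sqrt{d\log(1/\varepsilon)}\}$. Under (1),*

$$cD\le T_{\rm gross}\le C_\eta D.$$

The upper bound is Theorem 3.4 and the lower bound is Theorem 3.5(i). Without interference, a bounded number of stages suffices under (1). With interference, a budget equal to a fixed fraction of $N$ requires order $\sqrt d$ stages, however large $N$ is.

### 3.2 Forecast the next stage

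Random assignment smooths even a discontinuous response. Proofs for this subsection and the next are in Appendix A.

**Lemma 3.2.** *The curve $\mu$ is a polynomial of degree at most $d$. For $j\ge1$ and $0<p<1$,*

$$\frac{|\mu^{(j)}(p)|}{j!}\le\min\Big\{2^j\binom dj,\ \binom dj^{1/2}(p(1-p))^{-j/2}\Big\}.$$

*For every fixed $t$ and $p\in[0,1]$, we have $\mathbb P(|\bar Y_t(p)-\mu(p)|>z)\le2e^{-Nz^2/d^2}$.*

The second derivative bound suggests equal steps in $\arcsin\sqrt p$. The first steps must be shorter, because few observations are available then. Let $A$ be a large constant depending on $\eta$, and set

$$\kappa=\frac{\eta}{160},\quad L=\log\frac1\varepsilon+\frac1\kappa,\quad\theta=\frac{8L}\kappa,\quad T=\Big\lceil A\min\{d,\sqrt{dL}\}\Big\rceil,\quad\Gamma=e^{40\kappa L}.$$

For real $x\in(0,T]$ define

$$\phi(x)=\frac{\pi x}{T}\,e^{\theta/T-\theta/x},\qquad p(x)=\sin^2\frac{\phi(x)}2,\qquad J(x)=\kappa\min\{x,L\}. \tag{2}$$

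The schedule $p(x)$ increases to $p(T)=1$, and $T\le C_\eta D$.

Call distinct points $x_1,\dots,x_j\in[x-J(x),x)$ *admissible for $x$* if $J(x)/2\le j\le J(x)$. Their Lagrange weights are

$$\gamma_s=\prod_{r\ne s}\frac{p(x)-p(x_r)}{p(x_s)-p(x_r)}.$$

**Lemma 3.3 (Stable extrapolation).** *If $A$ is large enough, then for every environment and all admissible points,*

$$\Big|H(p(x))-\sum_s\gamma_sH(p(x_s))\Big|\le e^{-L},\qquad|\gamma_s|\le e^{33\kappa L}\prod_{r\ne s}\frac{x-x_r}{|x_s-x_r|}. \tag{3}$$

*If $J(x)\ge1$, the $\lfloor J(x)\rfloor$ largest integers below $x$ are admissible and give $\sum_s|\gamma_s|\le\Gamma$. If $J(x)<1$, then $|H(p(x))|\le e^{-L}$.*

Thus the last $O(\log(1/\varepsilon))$ stages predict the next one to well within $\varepsilon$. The noise is amplified by at most $\Gamma=e^{40}\varepsilon^{-\eta/4}$, whatever the value of $d$.

### 3.3 An algorithm for the release percentages

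**Algorithm 1.** Observe $\bar Y_0(0)$. For $t=1,\dots,T$:

1. Put $j=\lfloor J(t)\rfloor$. Interpolate the points $(p(s),\hat H_s)$, $t-j\le s<t$, by a polynomial of degree less than $j$. Let $\tilde H_t$ be its value at $p(t)$, with $\tilde H_t=0$ if $j=0$.
2. Stop if $\sum_{s<t}\min\{\hat H_s,0\}+\min\{\tilde H_t,0\}<-\varepsilon/2$.
3. Otherwise release at $p(t)$ and record $\hat H_t=\bar Y_t(p(t))-\bar Y_0(0)$.

**Theorem 3.4.** *Algorithm 1 is RRC for both costs. If $H\ge-\varepsilon/(4T)$, and in particular in every harmless environment, it reaches $p=1$ at stage $T$ with probability at least $1-\delta$.*

### 3.4 Lower bounds for adaptive designs

Our lower bounds apply already to the max-power stage $p=1/2$, which is the target in [1]. The proof is in Appendix D, using tools from Appendices B and C.

**Theorem 3.5.** *Let $T$ be any positive integer. Suppose a design reaches a percentage of at least $1/2$ within $T$ stages, with probability at least $9/10$, in every harmless environment. There is an absolute constant $C_0$ such that the following hold.*

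*(i) If the design is RRC for the gross cost, then $T\ge cD$.*

*(ii) If it is RRC for the net cost and $\varepsilon\le c_0d^{-C_0}$, then $T\ge cD/\log(2d)$.*

*(iii) If it is RRC for the net cost and follows a fixed deterministic schedule until it stops, then $T\ge cD$.*

*When $\varepsilon\le c_0d^{-C_0}$, parts (i) and (ii) hold even if only environments with a time-invariant network are considered.*

The last statement shows that, in this range, tracking the same users across stages does not improve the order in Theorem 3.1.

### 3.5 Randomized schedules under the net budget

The logarithm in part (ii) reflects a real difference between the two costs. The next theorem is proved in Appendix E. Its hypotheses are compatible with (1) when $\eta<1/8$.

**Theorem 3.6.** *Suppose also that $d\ge N^\eta$ and $\varepsilon\le N^{-\eta}$. Then*

$$T_{\rm net}\asymp_\eta\sqrt{\frac d{\log N}}\ \min\Big\{\sqrt{\log(1/\delta)},\ \log N\Big\}.$$

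The optimal design samples one random percentage from each of a sequence of short intervals. A harmful curve can vanish on a fixed schedule, but it is unlikely to be small at all of these random points. When the design finds a clear benefit, it holds that percentage, accumulates a larger budget, and starts again.

## 4 Examples and limitations

Take $d=N^a$ and $|B|=N^b$, with $a>0$ and $1/2+2a<b<1$. Theorems 3.1 and 3.4–3.6 give the following optimal orders.

| Cost and class of designs | Fixed $\delta$ | $\delta=1/N$ |
|---|---|---|
| Gross cost, all designs | $\sqrt{d\log N}$ | $\sqrt{d\log N}$ |
| Net cost, fixed schedules | $\sqrt{d\log N}$ | $\sqrt{d\log N}$ |
| Net cost, all designs | $\sqrt{d/\log N}$ | $\sqrt d$ |

Outside the range of Theorem 3.6, we do not determine the exact order of $T_{\rm net}$. Where Theorem 3.5(ii) applies, the gap is a factor $\log(2d)$. The constants are not optimized, and our $A$ is exponential in $1/\eta$, so we make no claim about numerical performance. The model excludes carryover effects and drift in the mean curve.

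## A Forecast error and validity of the algorithm

**Proof of Lemma 3.2.** Let $f:\{0,1\}^S\to[0,1]$ with $|S|\le d$, and let $F(p)=\mathbb E_pf$ under independent Bernoulli$(p)$ coordinates. A change of measure gives

$$F(p+z)=\mathbb E_p\Big[f(w)\prod_{i\in S}\Big(1+z\frac{w_i-p}{p(1-p)}\Big)\Big].$$

The coefficient of $z^j$ is a sum of at most $\binom dj$ terms, each of absolute value at most $2^j$. The products $\prod_{i\in I}(w_i-p)/\sqrt{p(1-p)}$, $I\subseteq S$, are orthonormal, so Cauchy–Schwarz gives the other bound. Both bounds pass to $\mu$, which is an average of such functions $F$.

Given the assignment, Hoeffding's lemma shows that $\bar Y_t(p)$ is sub-Gaussian about its conditional mean with variance proxy $1/(4N)$. Flipping one coordinate of the assignment changes that mean by at most $d/N$. By the bounded differences inequality, the conditional mean has variance proxy $d^2/(4N)$. The sum of the two proxies is at most $d^2/(2N)$. ∎

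**Proof of Lemma 3.3.** Write $J=J(x)\le x/4$. The derivative

$$\phi'(y)=\frac\pi T\Big(1+\frac\theta y\Big)e^{\theta/T-\theta/y}$$

is increasing in $y$.

*Weights.* Put $\rho=e^{2\theta J/x^2}$. For $y\in[x-J,x]$ we have $\phi'(x)/\phi'(y)\le\rho$ and $\phi(x)/\phi(y)\le4\rho/3$. Use the identity

$$p(y)-p(y')=\sin\frac{\phi(y)-\phi(y')}2\,\sin\frac{\phi(y)+\phi(y')}2.$$

For the first factor, use $2z/\pi\le\sin z\le z$ on $[0,\pi/2]$. For the second, use that $\sin z/z$ decreases on $(0,\pi)$. This gives

$$\frac{p(x)-p(x_r)}{|p(x_s)-p(x_r)|}\le\frac{\pi\rho}2\cdot\frac{4\rho}3\cdot\frac{x-x_r}{|x_s-x_r|}.$$

Since $(2\pi\rho^2/3)^j\le\exp(J+4\theta J^2/x^2)\le e^{33\kappa L}$, the weight bound follows.

For the $j$ largest integers below $x$, the product in (3) is at most $\binom js$ at the $s$-th largest. Hence $\sum_s|\gamma_s|\le2^je^{33\kappa L}\le\Gamma$.

*Remainder.* The interpolation error is zero if $j>d$, so assume $j\le d$. The error equals

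$$\frac{H^{(j)}(\xi)}{j!}\prod_s\big(p(x)-p(x_s)\big),\qquad\xi=\sin^2\frac\psi2,$$

for some $\psi\in[\phi(x-J),\phi(x)]$. This interval has length at most $w=J\phi'(x)$, so each factor of the product is at most $w\max\{\sin\psi,w\}$.

Note that $\sin\psi=2\sqrt{\xi(1-\xi)}$. Apply the second derivative bound of Lemma 3.2 if $\sin\psi\ge w$, and the first otherwise. The error is then at most $\max\{z^{j/2},z^j\}$, where $z=4edw^2/j$.

Put $v=\theta/x$. Since $J\le2j$ and $dj\le d\min\{d,L\}\le T^2/A^2$,

$$z\le CA^{-2}(1+v)^2e^{2\theta/T-2v}.$$

For large $A$ we claim that $2\theta/T\le2+v$. If $d\ge\kappa L/2$, then $\theta/T\le16/(\kappa^2A)\le1$. Otherwise $J\le2d<\kappa L$, so $x=J/\kappa\le2d/\kappa\le T/2$. This proves the claim. For large $A$ we obtain

$$z\le CA^{-2}e^{-v/2}\le\exp\Big(-\frac4\kappa\Big(1+\frac Lx\Big)\Big).$$

The error is therefore at most $z^{J/4}\le\exp(-\min\{x,L\}(1+L/x))\le e^{-L}$.

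*First stages.* If $J<1$, then $x<1/\kappa\le T/2$. Using $\|H'\|\le2d$ and $T^2\ge A^2d$,

$$|H(p(x))|\le\frac{d\,\phi(x)^2}2\le\frac{\pi^2}{2\kappa^2A^2}e^{-\theta/x}\le e^{-L}.\qquad∎$$

**Proof of Theorem 3.4.** Let $\sigma=d\sqrt{3\log(N/\delta)/N}$. We have $T\le Ad+1$ and $\Gamma\le e^{40}N^{\eta/8}$. For large $M_\eta$, condition (1) therefore gives

$$e^{-L}\le\varepsilon/100,\qquad\sigma(T+\Gamma)\le\kappa\varepsilon/100. \tag{4}$$

Take any set of at most $N$ percentages that contains $0$ and is chosen independently of the hashes and outcomes. By Lemma 3.2 and a union bound, with probability at least $1-\delta/2$ we have $|\bar Y_t(p)-\mu(p)|\le\sigma$ for all these $p$ and all $t\le N$. On this event, every stage $t\le N$ run at one of these percentages satisfies

$$|\hat H_t-H(p_t)|\le2\sigma,\qquad|r_t/N-H(p_t)|\le2\sigma. \tag{5}$$

Apply this to the schedule (2). Lemma 3.3 gives $|\tilde H_t-H(p(t))|\le e^{-L}+2\sigma\Gamma$. By (4), the statistic in step 2 is within $\varepsilon/10$ of $\sum_{s\le t}\min\{H(p(s)),0\}$. If stage $t$ is run, so is $R_t^{\rm gross}/N$.

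Every stage that is run therefore has $R_t^{\rm net}\ge R_t^{\rm gross}\ge-0.7\varepsilon N>B$. If $H\ge-\varepsilon/(4T)$, the statistic is always at least $-0.35\varepsilon$, and the algorithm does not stop early. ∎

## B Polynomial tools

We use the inequalities of Markov and Bernstein. For a polynomial $P$ of degree at most $n$, they state that $\|P'\|\le2n^2\|P\|$ and $|P'(p)|\le n\|P\|/\sqrt{p(1-p)}$. Differentiation multiplies the maximum of a trigonometric polynomial of degree $n$ by at most $n$. In this appendix $p=\sin^2(\phi/2)$, so polynomials in $p$ are even trigonometric polynomials in $\phi$.

Let $b_{k,d}(p)=\binom dkp^k(1-p)^{d-k}$. For $P=\sum_ka_kb_{k,d}$, write $[P]_d=\max_k|a_k|$. We have $a_0=P(0)$, and Vandermonde's identity gives $[PQ]_{d+d'}\le[P]_d[Q]_{d'}$.

**Lemma B.1 (Bernstein coefficients).** *If $\deg P\le n\le d/2$, then $[P]_d\le e^{4n^2/d}\|P\|$.*

**Proof.** Consider the operator $\mathcal Mf=\sum_kb_{k,d}\,(d+1)\int_0^1fb_{k,d}$. By [16], the Legendre polynomial of degree $j\le d$ on $[0,1]$ is an eigenfunction, with eigenvalue

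$$\frac{d!\,(d+1)!}{(d-j)!\,(d+j+1)!}=\prod_{m>d}\Big(1-\frac{j(j+1)}{m(m+1)}\Big).$$

It is also an eigenfunction of $\mathcal Lf=-(p(1-p)f')'$, with eigenvalue $j(j+1)$. On polynomials of degree at most $n$ we thus have

$$\mathcal M^{-1}=\prod_{m>d}\Big(I-\frac{\mathcal L}{m(m+1)}\Big)^{-1}.$$

Since $\mathcal Lf=-\partial_\phi^2f-\frac12(1-2p)f'$, the norm of $\mathcal L$ on this space is at most $2n^2$. As $2n^2/(m(m+1))\le1/2$, the Neumann series bounds the norm of the $m$-th factor by $\exp(4n^2/(m(m+1)))$.

Hence $f=\mathcal M^{-1}P$ satisfies $\|f\|\le e^{4n^2/d}\|P\|$. Each coefficient of $P=\mathcal Mf$ is a weighted average of $f$. ∎

**Lemma B.2 (Cutoff polynomials).** *For each $n\ge1$ and finite $X\subset[0,1]$, there is a set $\mathcal G_n(X)\subseteq[1/8,1/2]$ with the following properties.*

*(a) It decreases as $X$ grows, equals $[1/8,1/2]$ when $X=\emptyset$, and omits measure at most $2\pi|X|/n$ of that interval.*

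*(b) For each $x\in\mathcal G_n(X)$ there are polynomials $U,V$ of degree at most $4n$ such that $U=1$ on $X\cap[0,x]$ and, on $[0,1]$,*

$$0\le U(p)-\mathbf 1\{p\le x\}\le\frac{C}{(1+n|p-x|)^2},\qquad0\le V(p)-\mathbf 1\{p\ge x\}\le\frac{C}{(1+n|p-x|)^2}.$$

**Proof.** Give the polynomials of degree at most $n$ the $L^2$ norm of the arcsine law, under which $\phi$ is uniform on $[0,\pi]$. The reproducing kernel has diagonal

$$\mathcal K(p,p)=1+2\sum_{j=1}^n\cos^2j\phi=n+\frac12+\frac{\sin(2n+1)\phi}{2\sin\phi}.$$

This is at most $2n+1$ everywhere and at least $n/2$ on $[1/8,1/2]$. Let $\mathcal K_X$ be the kernel of the subspace of polynomials vanishing on $X$, and define

$$\mathcal G_n(X)=\{x\in[1/8,1/2]:\mathcal K_X(x,x)\ge n/4\}.$$

The diagonal of $\mathcal K-\mathcal K_X$ is nonnegative and increases with $X$. Its integral is the codimension of the subspace, which is at most $|X|$. The arcsine density is at least $2/\pi$, so (a) follows.

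For (b), let $m\in\{n,n+1\}$ be odd and put

$$F(p)=\frac{\mathcal K_X(p,x)}{\mathcal K_X(x,x)}\cdot\frac{\sin(m\arcsin(p-x))}{m(p-x)}.$$

This polynomial has degree at most $2n$, vanishes on $X$, and equals $1$ at $x$. By Cauchy–Schwarz the first factor is at most $\sqrt{12}$ in absolute value. Hence $|F(p)|\le C/(1+n|p-x|)$.

Write $F(p)=\prod_\zeta(p-\zeta)/(x-\zeta)$, and replace each factor by its real part for real $p$. This keeps the real roots and the value at $x$, and does not increase the absolute value. Then separate repeated roots slightly, keeping one copy of each in place and renormalizing at $x$. We obtain a polynomial $Q$ with simple real roots that include $X$, with $Q(x)=1$ and $|Q(p)|\le C/(1+n|p-x|)$ on $[0,1]$.

We now apply the Chebyshev–Markov–Stieltjes construction. Let $k=\deg Q$. Let $U$ be the polynomial of degree at most $2k$ with $U(x)=1$, and with $U=\mathbf 1\{\cdot\le x\}$ and $U'=0$ at the roots of $Q$. If no root exceeds $x$, then $U\equiv1$.

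Otherwise $U'$ vanishes at the $k$ roots. By Rolle's theorem it also vanishes in each of the $k-1$ gaps between consecutive interpolation points with equal values. These are all its zeros, and they are simple. Since $U$ decreases from $x$ to the next root, every root is a local minimum of $U$. In both cases $U\ge\mathbf 1\{\cdot\le x\}$.

The polynomial $V=1-U+Q^2$ solves the mirror-image interpolation problem, so $V\ge\mathbf 1\{\cdot\ge x\}$. The upper bounds follow from $U+V=1+Q^2$. ∎

**Lemma B.3 (Sampling formula).** *Let $\xi_j=\sin^2(\pi j/(4m))$ for $j\in[4m]$. There are polynomials $\psi_j$ of degree at most $2m$ such that $\sum_j|\psi_j|\le3$ on $[0,1]$, and $P=\sum_jP(\xi_j)\psi_j$ whenever $\deg P\le m$.*

**Proof.** Let $F_m(\phi)=\sum_{|k|<m}(1-|k|/m)e^{ik\phi}\ge0$ be the Fejér kernel. The de la Vallée Poussin kernel $\Phi=2F_{2m}-F_m$ has Fourier coefficients equal to $1$ for $|k|\le m$. With $\phi_j=\pi j/(2m)$, set

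$$\psi_j(p)=\frac{\Phi(\phi-\phi_j)+\Phi(\phi+\phi_j)}{8m}.$$

Averaging over the points $\phi_j$ integrates trigonometric polynomials of degree less than $4m$ exactly. This gives the formula. Together with $|\Phi|\le2F_{2m}+F_m$, it also gives the bound. ∎

## C Hard environments

In the lower-bound arguments, $T$ denotes the number of stages available to the design. We may assume $T\le d$, since otherwise the claimed bounds hold.

Let $\hat p_t$ be the fraction of users treated at stage $t$. A *history* is the array of outcomes observed up to some stage. Given the hashes and the seed, a history determines all assignments up to and including the next stage.

**Lemma C.1.** *Let $G$ be a polynomial with $G(0)=0$ and $[G]_d\le1/2$. There is an environment $\mathbb P_G$ with binary outcomes and the following properties.*

*(a) It is harmless if $G\ge0$.*

*(b) Given the hashes and the seed, the probability of a history through stage $t\le T$ depends on $G$ only through $G(\hat p_1),\dots,G(\hat p_t)$.*

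*(c) With probability at least $1-\delta$, we have $\sum_{t\le T}|r_t-NG(\hat p_t)|\le|B|$.*

*If $[G]_d\le1/(6dT^3)$, there is a second construction with these properties and a time-invariant network.*

**Proof.** Write $G=\sum_ka_kb_{k,d}$, and let the $\zeta_{i,t}$ be independent uniform variables on $[0,1]$.

*First construction.* At each stage, each user draws $d$ indices independently and uniformly from $[N]$. Let $k_{i,t}(w)$ count the treated ones, with multiplicity, and put

$$Y_{i,t}(w)=\mathbf 1\{\zeta_{i,t}\le\tfrac12+a_{k_{i,t}(w)}\}.$$

For fixed assignments, the outcomes are independent with means $\frac12+G(|w|/N)$. This proves (a) and (b).

*Second construction.* Let $e_j$ be the orthonormal Legendre polynomials on $[-\frac12,\frac12]$, and let $\chi=\sum_{j\le T}e_j'(0)e_j$. Then $\int f\chi=f'(0)$ for every polynomial $f$ of degree at most $T$. Since $|e_j|\le\sqrt{2j+1}$ and $|e_j'(0)|\le2j\sqrt{2j+1}$, we have $|\chi|\le6T^3$.

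Each user now draws the $d$ indices only once, giving a count $k_i(w)$. The user also draws a type $k_i^*$ uniformly from $[d]$, and a sensitivity $z_i\in[-\frac12,\frac12]$ with density $1+d\,a_{k_i^*}\chi$. Put

$$Y_{i,t}(w)=\mathbf 1\big\{\zeta_{i,t}\le\tfrac12+z_i\mathbf 1\{k_i(w)=k_i^*\}\big\}.$$

The mean is again $\frac12+G(|w|/N)$, and the baseline outcomes are independent fair coins. Under assignments $w_1,\dots,w_t$, the user produces outcomes $y_1,\dots,y_t$ with probability

$$\mathbb E\prod_{s\le t}\Big(\tfrac12+(2y_s-1)z_i\mathbf 1\{k_i(w_s)=k_i^*\}\Big).$$

The product is a polynomial in $z_i$ of degree at most $T$. By the choice of $\chi$, its expectation is a term free of $G$ plus $2^{1-t}\sum_s(2y_s-1)G(|w_s|/N)$. Users are independent, so (b) follows.

In both constructions $\mathbb P(j\in S_{i,t})\le d/N$, so Definition 2.1 holds. For (c), fix the hashes. At most $N+1$ assignments are then possible. For each assignment and stage, Hoeffding's inequality bounds the probability of a deviation above $|B|/d$ by $2\exp(-B^2/(2Nd^2))$. A union bound and (1) finish the proof. ∎

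Let $K$ be a large absolute constant and put $n=K^2T$. For $x\in[1/8,1/4]$, let $\tau$ be the first stage with $\hat p_\tau>x$. We say that the design *jumps over $x$* if

$$\tau\le T,\qquad\hat p_\tau\ge x+K/n,\qquad x\in\mathcal G_n(\{\hat p_1,\dots,\hat p_{\tau-1}\}).$$

This event is decided before stage $\tau$ is observed. When it occurs, Lemma B.2 gives a cutoff $U$ that equals $1$ at $\hat p_1,\dots,\hat p_{\tau-1}$. For large $K$, we also have $U\le1/2$ on $[x+K/n,1]$.

**Lemma C.2.** *Suppose that, in some environment, the design reaches $p_t\ge1/2$ within $T$ stages with probability at least $0.9$. Then it jumps over an independent uniform $x\in[1/8,1/4]$ with probability at least $0.8$.*

**Proof.** With probability at least $0.9-e^{-N/8}$, some $t\le T$ has $\hat p_t>1/4$. Fix such a run. A point $x$ can fail only if $x\notin\mathcal G_n(\{\hat p_1,\dots,\hat p_T\})$ or some $\hat p_t$ lies in $(x,x+K/n)$. These points have measure at most $2\pi/K^2+1/K$. ∎

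**Lemma C.3.** *Let the design be RRC for the net cost. Let $G\le0$ on $[0,1]$, with $G(0)=0$ and $[G]_d\le1/2$. Let $\mathcal E$ be the event that some $t\le T$ has $G(\hat p_t)\le-2\varepsilon$ and $|G(\hat p_s)|\le N^{-3}$ for all $s<t$. Then $\mathbb P_0(\mathcal E)\le4\delta$, where $\mathbb P_0$ is the first construction of Lemma C.1 for the zero polynomial.*

**Proof.** Under $\mathbb P_G$, the event $\mathcal E$ and the bound in Lemma C.1(c) imply ruin at the first stage with $|G(\hat p_t)|>N^{-3}$. Thus $\mathbb P_G(\mathcal E)\le2\delta$. On $\mathcal E$, the history before that stage has likelihood ratio at least $(1-2N^{-3})^{NT}\ge1/2$ with respect to $\mathbb P_0$. ∎

## D Lower bounds on the number of stages

**Proof of Theorem 3.5(i) and (ii).** In case (i), put $h=q=1$. In case (ii), put $h=T$ and $q=\lceil\log_2(2T)\rceil$. In both cases $hq\le4^{q-1}$. It suffices to derive a contradiction from $qT\le cD$, where $c$ is small in terms of $K$.

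*Step 1: harmless and harmful features.* Apply Lemma B.3 with $m=8qn$. For $x\in[1/8,1/4]$, let $V_x$ be the polynomial $V$ of Lemma B.2 for the empty set and the point $x+K/n$. For $g\in[-1,1]^{4m}$ define

$$G_g(p)=\frac{\varepsilon p}h\Big(3+\sum_jg_j\psi_j(p)\Big),\qquad G_{g,x}(p)=G_g(p)-80\varepsilon p\,V_x(p)^q.$$

Then $0\le G_g\le6\varepsilon/h$ and $G_{g,x}\le G_g$. Moreover,

$$G_{g,x}\le6\varepsilon/h-10\varepsilon\quad\text{on }[x+K/n,1]. \tag{6}$$

All these polynomials vanish at $0$, have degree at most $17qn$, and have norm at most $C^q\varepsilon$. For small $c$ we have $17qn\le d/2$ and $4(17qn)^2/d\le\frac12\log(1/\varepsilon)$. Lemma B.1 then bounds their coefficients by $C^q\sqrt\varepsilon$.

This bound is at most $1/2$ if $q=1$ and $\varepsilon\le c_0$. In either case it is at most $1/(6dT^3)$ if $\varepsilon\le c_0d^{-C_0}$, because $T\le d$. So Lemma C.1 applies, with a time-invariant network under the latter condition.

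*Step 2: a small change in $g$ hides the harm.* Fix the hashes, the seed and $x$. Let $\omega$ be a history that ends just before a jump over $x$, and let $U$ be its cutoff. Considering $p\le x$, $x<p<x+K/n$ and $p\ge x+K/n$ separately, Lemma B.2 gives

$$0\le U(p)V_x(p)\le\frac C{(K+n|p-x|)^2}\le\frac14$$

for large $K$. In this step $C$ does not depend on $K$. Put $v_j(\omega)=80h\,(UV_x)^q(\xi_j)$. Since $hq\le4^{q-1}$,

$$0\le v_j(\omega)\le\bar v_j:=\frac{C}{q(K+n|\xi_j-x|)^2}.$$

The envelope $\bar v$ does not depend on $\omega$. Since $x\in[1/8,1/4]$, at most $Cq(1+s)$ of the points $\xi_j$ lie within $s/n$ of $x$, for every $s\ge0$. Hence $\sum_j\bar v_j\le C/K\le0.1$.

The polynomial $(UV_x)^q$ has degree at most $m$, so Lemma B.3 gives

$$G_{g+v(\omega),x}-G_g=80\varepsilon p\,V_x^q\,(U^q-1).$$

The right side vanishes at every treated fraction used in $\omega$.

*Step 3: change of variables.* Let $\Omega=\prod_j[-1,1-\bar v_j]$. If $g\in\Omega$, then $g+v(\omega)\in[-1,1]^{4m}$. By Lemma C.1(b), the history $\omega$ has the same probability under $G_{g+v(\omega),x}$ as under $G_g$. Translation preserves volume, so

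$$\int_{[-1,1]^{4m}}\mathbb P_{G_{g,x}}(\omega)\,dg\ \ge\ \int_\Omega\mathbb P_{G_g}(\omega)\,dg.$$

The histories $\omega$ are finitely many disjoint events, and $\Omega$ has at least $0.9$ of the volume of the cube. Sum over $\omega$, then average over the hashes, the seed and a uniform $x$. Each $G_g$ gives a harmless environment, so Lemma C.2 yields, for uniform $g$,

$$\mathbb E_{g,x}\,\mathbb P_{G_{g,x}}(\text{the design jumps over }x)\ge0.8-0.1.$$

*Step 4: ruin.* Fix $(g,x)$ for which this probability is at least $0.7$. On a jump, (6) gives $G_{g,x}(\hat p_\tau)\le-4\varepsilon$ in case (i). In case (ii) it gives

$$\sum_{t\le\tau}G_{g,x}(\hat p_t)\le6\varepsilon T/h-10\varepsilon=-4\varepsilon.$$

By Lemma C.1(c), the relevant cost at time $\min\{\tau,T\}$ is at most $B$ with probability at least $0.7-\delta>\delta$. This contradicts the RRC property. ∎

**Proof of Theorem 3.5(iii).** Suppose $T\le cD$, and let $X$ be the set of the first $T$ scheduled percentages. By Lemma B.2(a), we can choose $x\in[1/8,1/4]\cap\mathcal G_n(X)$ such that $X$ misses $(x,x+2K/n)$. Let $U$ be the corresponding cutoff and put

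$$G=-16\varepsilon p\,(2-2U)^{16}.$$

Then $G\le-2\varepsilon$ on $[x+K/n,1]$. For small $c$, Lemma B.1 gives $[G]_d\le C\sqrt\varepsilon\le1/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $|\hat p_t-p_t|\le2/\sqrt N$ for all $t$, with probability at least $0.99$. On this event, Markov's polynomial inequality shows that each scheduled $p_t\le x$ satisfies

$$|2-2U(\hat p_t)|\le Cn^2N^{-1/2}\le Cd\,N^{-1/2}\log N\le N^{-1/5}.$$

Hence $|G(\hat p_t)|\le N^{-3}$. The first scheduled percentage above $x$ has $\hat p_t\ge x+K/n$. Under $\mathbb P_0$, the design reaches it with probability at least $0.9$. So $\mathbb P_0(\mathcal E)\ge0.89>4\delta$, which contradicts Lemma C.3. ∎

## E Randomized schedules

This appendix proves Theorem 3.6.

### E.1 Upper bound

We return to the parameters of Section 3.2. Now $L\asymp_\eta\log N$ and $T=\lceil A\sqrt{dL}\rceil\ge AL$. Put

$$J=\kappa L,\qquad\ell=\log\frac2{\kappa\delta},\qquad k=\lceil\sqrt\ell\,\rceil.$$

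If $k>J/10$, Algorithm 1 already has the required length. Otherwise, divide $[L,T)$ into half-open strata of equal length $\lambda\in[J/(10k),J/(5k)]$.

The *nodes* are the integers in $[1,2L]$, one independent uniform point from each stratum, and $T$. Their number is at most $2L+1+10kT/J\le2T$.

**Lemma E.1.** *Fix an environment and $\beta\ge\varepsilon$. Call $x$ quiet if $|H(p(x))|\le\beta/(4\Gamma)$. The probability that some node $x$ has $|H(p(x))|\ge\beta/2$, while all earlier nodes are quiet, is at most $e^{-\ell}$.*

**Proof.** If $x$ has admissible quiet points with $\sum_s|\gamma_s|\le\Gamma$, then (3) gives

$$|H(p(x))|\le e^{-L}+\beta/4<\beta/2. \tag{7}$$

By the last two claims of Lemma 3.3, the event therefore cannot occur at a node $x\le2L$.

Let $x^\dagger$ be the least $x\in[2L,T]$ with $|H(p(x))|\ge\beta/2$. If there is none, we are done. The point $x^\dagger$ is deterministic, and $[x^\dagger-J,x^\dagger)$ contains $4k$ complete strata. The event requires the nodes in all these strata to be quiet.

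Suppose this has probability greater than $e^{-\ell}$. Then in at least $2k$ of the strata, the quiet points make up a fraction at least $\rho=e^{-\ell/(2k)}$. Choose $k$ such strata, no two adjacent. In each, choose $m=\lfloor J/k\rfloor$ quiet points at least $\rho\lambda/(2m)$ apart. These $j=km$ points are admissible for $x^\dagger$.

For integers $1\le s\le a$ we have $(s-1)!\,(a-s)!\ge(a/(2e))^{a-1}$. Applying this within one stratum and across the chosen strata gives

$$\prod_{r\ne s}|x_s-x_r|\ge\Big(\frac{\rho\lambda}{4e}\Big)^{m-1}\Big(\frac{k\lambda}{2e}\Big)^{m(k-1)}.$$

Since $x^\dagger-x_r\le10k\lambda$ and $\ell\le k^2$, it follows that

$$\sum_s\prod_{r\ne s}\frac{x^\dagger-x_r}{|x_s-x_r|}\le j(40e)^j(k/\rho)^m\le e^{6J}.$$

By (3), $\sum_s|\gamma_s|\le\Gamma$. Now (7) contradicts the choice of $x^\dagger$. ∎

The design makes passes $i=0,1,\dots$ through the nodes in increasing order. Put $\beta_i=\varepsilon N^{i\eta/8}$ and $Z=\lceil16\Gamma N^{\eta/8}\rceil$. At a node $x$ in pass $i$, it releases at $p(x)$, computes $\hat H$ as in Algorithm 1, and acts as follows.

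- If $x=T$ or $\hat H<-2\sigma$, the experiment ends.
- Otherwise, if $\hat H>\beta_i/(8\Gamma)$, it holds this percentage for $Z$ more stages and then starts pass $i+1$.
- Otherwise, it moves to the next node.

*Length.* For $i\ge8/\eta$ we have $\beta_i\ge8\Gamma$, so no hold is possible. There are thus at most $1/\kappa$ passes. Since $Z\le CN^{\eta/4}$ and $d\ge N^\eta$, the number of stages is at most

$$\kappa^{-1}\big(2L+1+10kT/J+Z\big)\le C_\eta\sqrt{d\log(1/\delta)/\log N}.$$

It is also at most $\kappa^{-1}(2T+Z)\le N$.

With probability at least $1-\delta$, the bounds (5) hold throughout and the event of Lemma E.1 fails for every $\beta_i$ that can be used. We work on this event. In a harmless environment, $\hat H\ge-2\sigma$ at every stage, so the design reaches $p=1$.

*Risk of ruin.* By (4) and (5), each stage of the hold that ends pass $i$ has $r_t/N\ge\beta_i/(16\Gamma)$. The hold therefore gains at least $N\beta_{i+1}$. Every other stage, except possibly the last, has $r_t/N\ge-6\sigma$.

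Suppose the last stage belongs to pass $i$. All earlier nodes of that pass are quiet for $\beta_i$, so this stage has $r_t/N\ge-\beta_i/2-2\sigma$. If $i\ge1$, the preceding hold covers the term $\beta_i/2$. At all times, therefore,

$$R_t^{\rm net}/N\ge-\varepsilon/2-14\sigma T/\kappa>-\varepsilon.\qquad∎$$

### E.2 Lower bound

Let a design that is RRC for the net cost reach $p_t\ge1/2$ within $T\le d$ stages with $\mathbb P_0$-probability at least $0.9$. Use $K$ and $n=K^2T$ from Appendix C, and put

$$\Delta=5\sqrt{\log N/d}\le\tfrac1{16},\qquad k=\lfloor80T\Delta\rfloor.$$

It suffices to prove $k\ge c_\eta\min\{\sqrt{\log(1/\delta)},\log N\}$.

For uniform $x\in[1/8,1/4]$, the expected number of $t\le T$ with $\hat p_t\in[x-\Delta,x]$ is at most $8T\Delta$. By Markov's inequality and Lemma C.2, we can fix $x$ such that the following event $\mathcal A$ has $\mathbb P_0$-probability at least $0.7$: the design jumps over $x$, and at most $k$ earlier fractions lie in $[x-\Delta,x]$.

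With $d'=\lfloor d/2\rfloor$, define

$$\Psi(p)=\mathbb P\big(\mathrm{Bin}(d',p)\ge d'(x-\Delta/2)\big).$$

Then $[\Psi]_{d'}\le1$ and $\Psi(0)=0$. Hoeffding's inequality gives $\Psi\le N^{-4}$ on $[0,x-\Delta]$ and $\Psi\ge1/2$ on $[x,1]$. If $k=0$, the polynomial $G=-4\varepsilon\Psi$ contradicts Lemma C.3. Hence $k\ge1$, and $n\Delta\le Ck$.

Let $a>0$ be small in terms of $\eta$, and let $M$ be large in terms of $a$. If $k>\frac a2\log N$, we are done. Otherwise choose an even integer $q$ with $\frac a2\log N\le kq\le a\log N$.

Divide $[x-\Delta,x]$ into at most $Cke^{Mk}$ cells of length at most $e^{-Mk}/n$. On $\mathcal A$, the fractions used before the jump occupy at most $k$ cells, so there are at most $e^{CMk^2}$ possible sets of occupied cells. Let $\mathcal A'\subseteq\mathcal A$ be the event that the most likely set occurs. Then $\mathbb P_0(\mathcal A')\ge0.7e^{-CMk^2}$.

Fix one run in $\mathcal A'$, let $U$ be its cutoff, and put

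$$G=-4\varepsilon\,\Psi\,(2-2U)^q\le0.$$

The factor $(2-2U)^q$ has norm at most $C^q$ and degree at most $4nq\le Ca\sqrt{d\log N}$. For small $a$, Lemma B.1 gives $[(2-2U)^q]_{d-d'}\le N^{\eta/2}$. Since $\varepsilon\le N^{-\eta}$, we obtain $[G]_d\le1/2$, and $|G|\le N^{-3}$ on $[0,x-\Delta]$. Also $G\le-2\varepsilon$ on $[x+K/n,1]$.

In any run in $\mathcal A'$, each fraction in $[x-\Delta,x]$ used before the jump shares a cell with a point where $U=1$. Bernstein's inequality gives $|U'|\le Cn$ on this interval. At every such fraction, therefore,

$$|G|\le(Ce^{-Mk})^q\le N^{-3}$$

when $M$ is large enough.

Thus $\mathcal A'$ is contained in the event of Lemma C.3, and $0.7e^{-CMk^2}\le4\delta$. Since $\delta\le1/10$, this gives $k\ge c_\eta\sqrt{\log(1/\delta)}$. ∎
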